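# Noisy Fourier Features Are Near-Minimax for Differentially Private Data Generation with Periodic and Decaying Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MERF privatizes one vector of random Fourier feature means and fits a generator to it. We determine how accurate this strategy can be, measuring error by the squared maximum mean discrepancy (MMD) to the $m$ private records.

For every translation-invariant kernel on the $d$-dimensional torus, we express the minimax risk over all $(\epsilon,\delta)$-differentially private algorithms as an explicit function of the spectral measure. The formula holds for $\epsilon\le1$, $0\le\delta\le m^{-2}$ and $\epsilon m$ above a constant. It is tight up to powers of $\log(mdB)$, where $B$ is a frequency cutoff. Categorical attributes can be included at a cost polynomial in their interaction order.

One release of Fourier features attains this risk, provided the frequencies are sampled in strata. Sampling them from the spectral measure, as DP-MERF does, can lose a power of $m$.

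On all of $\mathbb R^d$, for $\delta>0$, every translation-invariant kernel that vanishes at infinity has the same risk, $\min\{1,\sqrt d/(\epsilon m)\}$, up to logarithms of $m$, $d$, $1/\delta$ and the kernel's cutoffs. Our results concern accuracy and not running time.

## 1 Introduction

A private synthetic dataset can be analysed any number of times, so the whole privacy budget goes into producing it. DP-MERF [1] spends that budget in one step. It averages random Fourier features over the records, adds Gaussian noise, and trains a generator to reproduce the noisy average.

The analysis in [1] bounds the change in the objective for a fixed synthetic sample. It leaves three questions open. How accurate is the *trained* generator? Which frequencies should be released, and how many? Could a different private algorithm, such as one that revisits the data at every training step, do much better?

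Later work gives partial answers. Minimax rates are known for particular kernels in fixed dimension [6]. The general theory of linear queries locates the optimal squared error only up to a factor of about $\sqrt d$ for data with $d$ attributes [7, 8]. That factor is the entire difference between a dimension-free problem and the hardest one. We remove it for periodic and for decaying translation-invariant kernels. All results assume $\epsilon\le 1$, $\delta\le m^{-2}$ and $\epsilon m$ above an absolute constant.

**(1) We determine the minimax risk for every periodic kernel** (Theorem 3.1), up to powers of $\log(mdB)$.

- *An explicit formula:* The risk depends on how much spectral mass survives the removal of $N$ frequencies together with a subspace of dimension $r$.
- *Pure and approximate privacy:* One formula covers the range $0\le\delta\le m^{-2}$. The logarithmic gap does not depend on $\delta$.
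- *Arbitrary competitors:* The lower bound applies to every $(\epsilon,\delta)$-private algorithm, including GANs trained with DP-SGD.

**(2) We show that one release of Fourier features attains this risk** (Proposition 3.2).

- *A guarantee for the trained generator:* The noisy training loss controls the true MMD for all distributions at once. The size of the network plays no role.
- *A rule for the features:* About $\epsilon m\sqrt d$ frequencies suffice. In general they cannot simply be drawn from the spectral measure (Proposition 6.3).

**(3) We determine the risk for unbounded data** (Theorem 4.1). On $\mathbb R^d$ with $\delta>0$, the choice among kernels that vanish at infinity affects only logarithmic factors.

Section 2 fixes notation. Sections 3 and 4 state the main results, Section 5 discusses earlier work, and Section 6 gives examples. All proofs are in the supplementary material.

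## 2 Background

The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Translation-invariant kernels and MMD

Until Section 4, a record has $d_1$ periodic numerical attributes and $d_2$ categorical ones:
$$\mathcal X=\mathbb T^{d_1}\times\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_{d_2}},\qquad \mathbb T=\mathbb R/2\pi\mathbb Z,\qquad d=d_1+d_2 .$$
A frequency is a pair $\omega=(\omega_{num},\omega_{cat})\in\mathbb Z^{d_1}\times\prod_j\mathbb Z_{q_j}$. Its character is
$$\chi_\omega(x)=\exp\Big(i\,\omega_{num}^\top x_{num}+2\pi i\sum_j\omega_{cat,j}\,x_{cat,j}/q_j\Big).$$

By Bochner's theorem, a continuous translation-invariant kernel has the form $k(x,y)=\int\chi_\omega(x-y)\,d\Lambda(\omega)$ for a finite measure $\Lambda$. The zero frequency does not affect the MMD. We therefore take $\Lambda$ to be a probability measure on the nonzero frequencies.

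The feature map is $\phi(x)=(\chi_\omega(x))_\omega\in L^2(\Lambda)$, the mean embedding of $P$ is $\hat P=\int\phi\,dP$, and
$$\mathrm{MMD}^2(P,Q)=\int|\hat P(\omega)-\hat Q(\omega)|^2\,d\Lambda(\omega).$$
The same notation applies on $\mathbb R^d$, with $\chi_\omega(x)=e^{i\omega^\top x}$.

### 2.2 Random feature mean embeddings

Random Fourier features [22] use $\Phi(x)=D^{-1/2}(\chi_{\omega_1}(x),\dots,\chi_{\omega_D}(x))$, with $\omega_i$ drawn independently from $\Lambda$. We identify $\mathbb C^D$ with $\mathbb R^{2D}$ and write $\Phi(P)=\int\Phi\,dP$.

For a dataset $X\in\mathcal X^m$ with empirical distribution $P_X$, DP-MERF releases $y=\Phi(P_X)+\text{noise}$. It then minimizes $\|\Phi(Q)-y\|^2$ over the distributions $Q$ produced by a generator.

### 2.3 Differential privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\epsilon\Pr[\mathcal M(X')\in S]+\delta$ for every event $S$ whenever $X$ and $X'$ differ in one record. We use three standard facts [23, 24].

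- Privacy parameters add under composition.
- If $X$ and $X'$ differ in $b$ records, the inequality holds with parameters $(b\epsilon,\ be^{b\epsilon}\delta)$.
- For $\epsilon\le1$, a statistic with $\ell_2$ sensitivity $\Delta$ is made private by Gaussian noise of variance $2\Delta^2\log(1.25/\delta)/\epsilon^2$ per coordinate.

The minimax risk is
$$\mathcal E=\inf_{\mathcal M\ (\epsilon,\delta)\text{-DP}}\ \sup_{X\in\mathcal X^m}\ \mathbb E\,\mathrm{MMD}^2(\mathcal M(X),P_X),$$
where $\mathcal M$ outputs a distribution. Our lower bounds hold even if $\mathcal M$ may output any element of $L^2(\Lambda)$ as its estimate of $\hat P_X$.

Throughout the paper we assume
$$0<\epsilon\le1,\qquad 0\le\delta\le m^{-2},\qquad \nu:=\epsilon m\ge C_0, \tag{1}$$
where $C_0$ is a sufficiently large absolute constant.

## 3 Stratified DP-MERF for periodic and categorical data

### 3.1 The minimax risk

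Choose $B\ge2$ and an integer $p\ge1$ such that every $q_j\le B$ and the finite set
$$\Omega=\{\omega\ne0:\ \|\omega_{num}\|\le B,\ |\mathrm{supp}\,\omega_{cat}|\le p\}$$
satisfies $\Lambda(\Omega)\ge1-m^{-2}$. Put
$$\ell=p\log(mdB).$$

Such a choice always exists. For a kernel that is Hölder continuous with a fixed exponent, the cutoff on $\omega_{num}$ is polynomial in $m$, $d$ and the Hölder constant. Purely numerical data have $p=1$, however the coordinates interact. The labeled heterogeneous kernel of [1] has $p=2$ when its numerical part is periodic.

The *rank* of a set $A$ of frequencies counts the coordinates on which its characters depend:
$$\operatorname{rank}A=\dim\operatorname{span}\{\omega_{num}:\omega\in A\}+\Big|\bigcup_{\omega\in A}\mathrm{supp}\,\omega_{cat}\Big|.$$
Rank is monotone and subadditive. Define the spectral tail
$$\tau(N,r)=\min\big\{\Lambda(\Omega\setminus(S\cup A)):\ S,A\subseteq\Omega,\ |S|<N,\ \operatorname{rank}A<r\big\}.$$
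Let $\kappa(r)=\min\{r,\log(1/\delta)\}$, so that $\kappa(r)=r$ when $\delta=0$. Set
$$\psi(N,r)=\min\Big\{\frac{N\kappa(r)}{\nu^2},\ \frac{\sqrt{r\kappa(r)}}{\nu},\ 1\Big\},\qquad 
\mathcal R=\max_{N\ge r\ge1}\psi(N,r)\,\tau(N,r), \tag{2}$$
where the maximum is over integers.

Taking $N=r=1$ shows that $\mathcal R\ge1/(2\nu^2)$. Hence dropping the restriction to $\Omega$ in the definition of $\tau$ changes $\mathcal R$ by at most a factor of 3.

**Theorem 3.1.** *Under (1), for every spectral measure $\Lambda$ as in Section 2.1 and every $B,p$ as above,*
$$c\,\ell^{-4}\,\mathcal R\ \le\ \mathcal E\ \le\ C\,\ell^{7}\,\mathcal R .$$

**Remark 1.** The function $\psi$ is the price, per unit of spectral mass, of a set of $N$ frequencies of rank $r$. Releasing $D$ features from such a set costs about $D\kappa(r)/\nu^2$ in noise. If the features are a random sample, they cost a further $r/D$ in approximation. The three terms of $\psi$ correspond to releasing the whole set, sampling it with the best $D$, and ignoring it. This is the trade-off in $D$ noticed in [1], in a form that is optimal over all private algorithms.

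**Remark 2.** Some power of $p$ is unavoidable. Take the kernel $\mathbf 1\{x=y\}$ on $\{0,1\}^d$ with $d=m$, $\epsilon=1$ and $\delta=m^{-2}$. Its spectrum is uniform, so $\mathcal R\ge cm^{-1/2}$. A stability-based histogram [23] has squared error $O(\log(m)/m)$. No such restriction arises for numerical attributes.

### 3.2 The algorithm

The frequencies are divided into disjoint strata $A_1,\dots,A_J\subseteq\Omega$, with $J\le C\log^2m$, and a remainder that is discarded. Lemma A.1 builds the strata from the sets that attain $\tau(N,r)$. They do not depend on the records. Write $\lambda_j=\Lambda(A_j)>0$ and $r_j=\operatorname{rank}A_j$.

> **Algorithm 1: Stratified DP-MERF**
>
> **Step 1.** For each $j$, set $D_j=\min\{|A_j|,\ \lceil\nu\sqrt{r_j/\kappa(r_j)}\rceil\}$.
>
> **Step 2.** If $D_j=|A_j|$, let $\Phi_j(x)=\big(\sqrt{\Lambda(\omega)/\lambda_j}\,\chi_\omega(x)\big)_{\omega\in A_j}$. Otherwise let $\Phi_j$ consist of $D_j$ random Fourier features drawn from $\Lambda$ conditioned on $A_j$.
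>
> **Step 3.** Release $y_j=\Phi_j(P_X)+\mathbf n_j$ with budget $(\epsilon/J,\delta/J)$. Use Gaussian noise if $r_j>\log(1/\delta)$, and the $K$-norm noise of Lemma A.3 otherwise.
>
> **Step 4.** Train the generator on the loss $\mathcal L(Q)=\sum_j\lambda_j\|\Phi_j(Q)-y_j\|^2$.

Only Step 3 reads the data, and it does so non-adaptively. The algorithm is $(\epsilon,\delta)$-DP by composition. It uses at most $C\nu\sqrt{d/\kappa(d)}\,\log^2m$ frequencies.

### 3.3 Bound on the error of the learned generator

**Proposition 3.2.** *In the setting of Theorem 3.1, fix a dataset $X$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C\ell^7\mathcal R$ such that*
$$\mathrm{MMD}^2(Q,P_X)\le4\mathcal L(Q)+Z\qquad\text{for all distributions }Q\text{ simultaneously.}$$
*For each fixed $Q$ we also have $\mathbb E\mathcal L(Q)\le2\,\mathrm{MMD}^2(Q,P_X)+C\ell^7\mathcal R$.*

**Remark 3.** Let $\mathcal G$ be any fixed class of generator distributions. Suppose training returns $Q^*$ with $\mathcal L(Q^*)\le\inf_{\mathcal G}\mathcal L+\eta$. The two inequalities give
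$$\mathbb E\,\mathrm{MMD}^2(Q^*,P_X)\le8\inf_{Q\in\mathcal G}\mathrm{MMD}^2(Q,P_X)+4\eta+C\ell^7\mathcal R .$$
Taking $\mathcal G$ to be all distributions proves the upper bound of Theorem 3.1. Drawing $n$ synthetic records from $Q^*$ adds at most $1/n$ to the expected error.

**Remark 4.** For the lower bound, suppose $\tau(N,r)$ is large. A rescaling argument finds a random perturbation of a record that moves its features in about $r$ directions. We place about $N/r$ clusters of such records at random locations. Translation invariance and the small atoms of $\Lambda$ make the directions of different clusters almost orthogonal. A fingerprinting argument then applies to all clusters at once.

## 4 Extension to unbounded data

Fourier features are bounded, so DP-MERF can be run without clipping the records. This motivates the domain $\mathcal X=\mathbb R^d$. A packing argument rules out vanishing risk there under pure or concentrated privacy, so we take $\delta>0$.

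**Theorem 4.1.** *Let $k(x-y)$ be a real, continuous, positive definite kernel on $\mathbb R^d$ with $k(0)=1$ and $k(x)\to0$ as $\|x\|\to\infty$. Choose $B\ge2$ such that $\Lambda(\|\omega\|>B)\le m^{-2}$ and $|k(x)|\le m^{-2}$ for $\|x\|\ge B$. Assume (1) with $\delta>0$, and put $\ell'=\log(mdB/\delta)$. Then*
$$c\,\ell'^{-2}\min\Big\{1,\frac{\sqrt d}{\epsilon m}\Big\}\ \le\ \mathcal E\ \le\ C\,\ell'^{4}\min\Big\{1,\frac{\sqrt d}{\epsilon m}\Big\}.$$

The upper bound uses two releases, much as the imbalanced-data algorithm of [1] does. The first lists the well-populated cells of a random grid. The second is the usual DP-MERF embedding of the records in those cells.

**Remark 5.** On a bounded domain of fixed dimension, smoother kernels have faster rates [6]. On $\mathbb R^d$, Gaussian, Laplace and Matérn kernels all have the same rate.

## 5 Related work

**Private mean embeddings.** Releasing a database through its mean embedding goes back to [2]. Noisy Fourier sketches were also studied in [5]. Successors of DP-MERF use Hermite or pre-trained features [4, 3], and [3] bounds the excess error of the loss minimizer for a given feature map. Ding, He and Zhu [6] obtain minimax rates, up to logarithms, for Gaussian, Matérn and related kernels on a cube. Their constants depend on the dimension.

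**Optimal release of linear queries.** After discretization, our problem is query release in Euclidean error over a universe $U$ with $\log|U|\ge cd$.

- Under approximate privacy, Nikolov, Talwar and Zhang [7] and Nikolov [8] approximate the optimal error for any workload. The ratio in [8] contains $(\log|U|)^{1/4}$, which is $\sqrt d$ in squared error.
- Workload-wise optimality at constant error is known under concentrated privacy [9] and pure privacy [10]. The authors of [9] leave both small error and approximate privacy open.
- Factorization mechanisms are optimal for sufficiently large datasets [11]. Weighted Fourier mechanisms are exactly optimal among factorization mechanisms for marginal and product queries [12].

To our knowledge, no earlier result determines the $(\epsilon,\delta)$-private risk of an arbitrary periodic kernel up to factors logarithmic in the dimension.

**Techniques.** Fingerprinting lower bounds, including their composition over many subproblems, are due to Bun, Ullman and Vadhan [14]. Gaussian and geometric versions appear in [16, 17]. Replicating records to capture the dependence on $\delta$ is an idea of Steinke and Ullman [15]. Lemma B.1 is a reconstruction argument in the style of [18, 7]. Lemma C.1 is related to Forster's transform [19] and the subspace dichotomy of Hardt and Moitra [20], but it must keep the vectors at a common scale without normalizing each one.

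In the upper bound, reducing dimension before adding $K$-norm noise [13] follows Nikolov [10], as does the use of Urysohn's inequality. Uniform control of the sampled features comes from [21]. The new parts are the formula (2), the stratification that attains it, and the construction of a hard instance from an arbitrary spectral measure.

## 6 Examples

We continue to assume (1). The symbol $\approx$ denotes equality up to powers of $\log(md)$ and constants depending on the fixed exponents.

**Sum kernels.** The first example is a sum of one-dimensional kernels over attributes of decreasing importance.

**Proposition 6.1.** *On $\mathbb T^d$, let $\Lambda(le_j)\propto j^{-\alpha}|l|^{-\gamma}$ for $1\le j\le d$ and $l\in\mathbb Z\setminus\{0\}$, where $1<\gamma<2$ and $\alpha>\gamma$. Then*
$$\mathcal E\approx\nu^{-\gamma}\min\{d,\nu^2\}^{(1-\alpha+\gamma/2)_+}\ \ \text{if }\delta=m^{-2},\qquad
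\mathcal E\approx\nu^{-\gamma}\min\{d,\nu\}^{(1-\alpha+\gamma)_+}\ \ \text{if }\delta=0 .$$

For $1+\gamma/2\le\alpha<1+\gamma$, the risk is therefore dimension-free up to logarithms under approximate privacy, but not under pure privacy.

**When the original sampling rule suffices.**

**Proposition 6.2.** *Consider the kernel $\exp(-\|x-y\|^2/2)$ on the unit ball of $\mathbb R^d$. Fix an integer $K$, and let $m\le d^K$, $\delta=m^{-2}$ and $d$ be large in terms of $K$. Then $\mathcal E\approx\min\{1,\sqrt d/\nu\}$. The original DP-MERF attains this rate with $D=\lceil\nu\sqrt d\rceil$ when its loss is minimized over all distributions on the ball.*

**When it does not.**

**Proposition 6.3.** *On $\mathbb T$, let $\Lambda(l)=3/(\pi l)^2$ for $l\ne0$. Then $\mathcal E\approx\nu^{-2}$. Suppose instead that $D$ frequencies are drawn from $\Lambda$ and the embedding is released with isotropic Gaussian noise of standard deviation at least $1/\nu$. For every $D$, every estimator based on this release has worst-case expected squared MMD at least $c\nu^{-4/3}$.*

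## 7 Summary and Discussion

For periodic kernels, the minimax risk of private data generation is determined by a two-parameter tail of the spectral measure, and one release of stratified Fourier features attains it. For decaying kernels on $\mathbb R^d$, the risk does not depend on the kernel. Both statements hold up to the logarithmic factors in the theorems.

We do not give efficient procedures for computing the strata or minimizing the loss. General non-periodic kernels on a bounded domain remain open, as do categorical kernels of high interaction order. We have not tried to optimize the logarithmic factors.

---

# Supplementary Material

We repeatedly use that $\kappa$ is nondecreasing, that $\kappa(r)\ge1$ for $r\ge1$, and that $\kappa(ar)\le a\kappa(r)$ for $a\ge1$. In particular,
$$\psi(N/a,\,r/a')\ge\psi(N,r)/(aa')\qquad\text{for }a,a'\ge1. \tag{3}$$
Write $g(r)=\sqrt{r\kappa(r)}/\nu$, so that $g(2r)\le2g(r)$.

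## A Derivation of the bound on the learned generator

### A.1 Construction of the strata

For a nonempty $A\subseteq\Omega$ of rank $r$, put $\mathrm{cost}(A)=\min\{|A|\kappa(r)/\nu^2,\ g(r)\}$. The empty set has cost zero. Cost is monotone under inclusion.

**Lemma A.1.** *There are disjoint sets $A_1,\dots,A_J\subseteq\Omega$ with $J\le C\log^2m$ such that*
$$\sum_j\Lambda(A_j)\,\mathrm{cost}(A_j)\le Cp\,\mathcal R\log^2m,\qquad 1-\sum_j\Lambda(A_j)\le C\mathcal R\log m .$$

*Proof.* Fix $t\in(0,1]$. Let $r_0$ and $r_1$ be the least members of $\{1,2,4,\dots\}$ with $g(r_0)\ge t$ and $g(r_1)^2\ge t$. Then $r_0\le r_1\le2\nu^2$.

For each power of two $r\in[r_0,r_1]$, let $N_r=\max\{r,\lceil t\nu^2/\kappa(r)\rceil\}$. Then $\psi(N_r,r)\ge t$, so $\tau(N_r,r)\le\mathcal R/t$. Let $S_r,V_r$ attain this tail, with $|S_r|<N_r$ and $\operatorname{rank}V_r<r$. Consider the sets
$$V_{r_0},\qquad S_r\cap V_{2r}\quad(r_0\le r<r_1),\qquad S_{r_1}. \tag{4}$$

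Each of them has cost at most $8pt$:

- $V_{r_0}$ is empty if $r_0=1$. Otherwise its cost is at most $g(r_0)\le2g(r_0/2)<2t$.
- For $r<r_1$ we have $r<t\nu^2/\kappa(r)$, and hence $|S_r|<t\nu^2/\kappa(r)$. So $S_r\cap V_{2r}$ has cost at most $|S_r|\kappa(2r)/\nu^2\le2t$.
- Since $N_{r_1}=r_1$, the set $S_{r_1}$ is empty if $r_1=1$. Otherwise its rank is at most $(p+1)r_1$, and its cost is at most $(p+1)g(r_1)^2<4(p+1)t$.

Suppose $\omega\in S_r\cup V_r$ for every $r$. If $\omega\notin V_{r_0}$, take the largest $r$ with $\omega\notin V_r$. Then $\omega\in S_r$, and either $r=r_1$ or $\omega\in V_{2r}$. So $\omega$ belongs to one of the sets (4). These sets therefore cover all of $\Omega$ except for mass at most $C\mathcal R\log(m)/t$.

Apply this for $t=1,\frac12,\frac14,\dots$, stopping at the first value $t_*\le\nu^{-2}$. List all the resulting sets in order of increasing $t$, and remove from each the union of its predecessors. Discard sets of zero mass.

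The strata at a level $t>t_*$ were uncovered at level $t/2$, so their total mass is at most $C\mathcal R\log(m)/t$. Those at level $t_*$ have mass at most $1\le2\mathcal R/t_*$. Each of the $O(\log m)$ levels thus contributes at most $Cp\mathcal R\log m$ to the first sum. The second claim follows from the level $t=1$ and from $m^{-2}\le2\mathcal R$. ∎

### A.2 Randomness due to the features

Let $A$ be a set of frequencies, $U$ a set of points, and $h\ge1$. We say that $(A,U)$ has an *$(h,D)$-net* if there is a set of at most $e^h$ points such that each $x\in U$ has a net point $x'$ with $|\chi_\omega(x)-\chi_\omega(x')|\le1/D$ for all $\omega\in A$.

Each pair $(A_j,\mathcal X)$ has an $(h_j,D_j)$-net with
$$h_j\le Cr_j\log(mdB). \tag{5}$$
To see this, represent $x_{num}$ in $[0,2\pi)^{d_1}$ and project it onto the span of the numerical parts of $A_j$. The projection lies in a ball of radius $2\pi\sqrt d$, which we cover at scale $1/(BD_j)$. Then list all values of the categorical attributes that occur in $A_j$. Since $D_j\le2m\sqrt d$, this gives (5).

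**Lemma A.2.** *Suppose $(A,U)$ has an $(h,D)$-net. Let $\Phi$ consist of $D$ random features drawn from a probability measure $\pi$ on $A$. There is a random variable $Z\ge0$ with $\mathbb EZ\le Ch\log^3(2D)/D$ such that all sub-probability measures $P,Q$ on $U$ satisfy*
$$\int|\hat P-\hat Q|^2d\pi\le2\|\Phi(P)-\Phi(Q)\|^2+Z .$$

*Proof.* We use Theorem 1 of [21] for the squared loss, which gives the following after the arithmetic–geometric mean inequality. Let $\mathcal F$ be a class of functions with values in $[-2,2]$. Suppose its Rademacher average $\mathbb E\sup_f|D^{-1}\sum_i\pm f(\omega_i)|$ is at most $\rho$ for every choice of $\omega_1,\dots,\omega_D$. Then for $t\ge1$, with probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies
$$\int f^2d\pi\le\frac2D\sum_if(\omega_i)^2+C\big(\rho^2\log^3(2D)+t/D\big).$$

Take $\mathcal F$ to be the real parts of the functions $\hat P-\hat Q$. Its Rademacher average is at most twice that of $\{\omega\mapsto\operatorname{Re}\chi_\omega(x):x\in U\}$. Passing to the net and applying the maximal inequality for finite classes gives $\rho\le C\sqrt{h/D}$. The imaginary parts are handled in the same way. Add the two inequalities and integrate over $t$. ∎

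### A.3 Randomness due to the noise

**Lemma A.3.** *For any $\epsilon_0>0$ and any realization of $\Phi_j$, the vector $\Phi_j(P_X)$ can be released under $(\epsilon_0,0)$-DP with additive noise satisfying $\mathbb E\|\mathbf n\|^2\le CD_jh_j/(\epsilon_0m)^2$.*

*Proof.* Drop the index $j$ and put $n=2D$. Let $K=\operatorname{conv}\{\Phi(x)-\Phi(x')\}$, and let $\mathbb B$ be the unit ball of $\mathbb R^n$. For a convex set $L$, write $M^*(L)=\mathbb E\sup_{v\in L}\langle v,e\rangle$ with $e$ uniform on the sphere.

Every $\Phi(x)$ is within $1/D$ of one of $e^h$ unit vectors. Hence $M^*(K)\le t/2$ for some $t=C\sqrt{h/D}\ge1/D$.

Let $L=\operatorname{conv}(K\cup t\mathbb B)$, and give $\mathbf n$ the density proportional to $\exp(-\epsilon_0m\|\cdot\|_L)$. Changing one record moves $\Phi(P_X)$ by an element of $L/m$, so the release is private. Polar integration gives
$$\mathbb E\|\mathbf n\|^2=(n+1)(n+2)\,\mathbb E\|U\|^2/(\epsilon_0m)^2,$$
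where $U$ is uniform on $L$.

The body $L$ is covered by the sets $L_i=\frac inK+(1-\frac{i-1}n)t\mathbb B$ for $1\le i\le n$. They satisfy $M^*(L_i)\le t\big(1+\frac{1-i/2}n\big)$. Urysohn's inequality, $\operatorname{vol}L_i\le M^*(L_i)^n\operatorname{vol}\mathbb B$, yields
$$\operatorname{vol}L_i\le e^{1-i/2}\operatorname{vol}(t\mathbb B)\le e^{1-i/2}\operatorname{vol}L.$$
Points of $L_i$ have norm at most $t+2i/n\le(1+i)t$. Therefore $\mathbb E\|U\|^2\le\sum_ie^{1-i/2}(1+i)^2t^2\le Ct^2$. ∎

### A.4 Proof of Proposition 3.2

Use Lemma A.3 and (5) when $r_j\le\log(1/\delta)$. Otherwise use the Gaussian mechanism with sensitivity $2/m$, noting that $\log(1.25J/\delta)\le C\log(1/\delta)$. In both cases,
$$\mathbb E\|\mathbf n_j\|^2\le CJ^2\log(mdB)\,\frac{D_j\kappa(r_j)}{\nu^2}\le C\log^5(mdB)\,\mathrm{cost}(A_j).$$

For a sampled stratum, $\mathrm{cost}(A_j)=g(r_j)\ge r_j/D_j$. The variable $Z_j$ of Lemma A.2 then has $\mathbb EZ_j\le C\log^4(mdB)\,\mathrm{cost}(A_j)$. For a stratum released in full, the inequality of that lemma holds with $Z_j=0$.

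We have $|\hat Q-\hat P_X|\le2$ and $\|\Phi_j(Q)-\Phi_j(P_X)\|^2\le2\|\Phi_j(Q)-y_j\|^2+2\|\mathbf n_j\|^2$. So the first claim holds with
$$Z=\sum_j\lambda_j\big(Z_j+4\|\mathbf n_j\|^2\big)+4\Big(1-\sum_j\lambda_j\Big).$$
Lemma A.1 gives $\mathbb EZ\le C\ell^7\mathcal R$.

For fixed $Q$ the features are unbiased, so $\sum_j\lambda_j\mathbb E\|\Phi_j(Q)-\Phi_j(P_X)\|^2\le\mathrm{MMD}^2(Q,P_X)$. Together with the noise bound, this proves the second claim. ∎

## B Two lower bounds

In this section $\mathcal X$ is either the compact domain of Section 2.1 or $\mathbb R^d$. We fix a private mechanism and write $\mathcal E_{\mathcal M}$ for its worst-case risk. Datasets with fewer than $m$ records are padded with a fixed point, whose contribution is subtracted from the output.

### B.1 Reconstruction

**Lemma B.1.** *Let $v_i=\phi(x_i)-\phi(x_i')$ for $i\le n$. Suppose each $v_i$ has squared distance at least $\theta$ from the span of $v_1,\dots,v_{i-1}$. Then $\mathcal E\ge c\,\theta\min\{n,\nu\}/\nu^2$.*

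*Proof.* Let $b=\lceil1/\epsilon\rceil$. Since $\lfloor m/b\rfloor\ge\nu/4$, we may discard vectors and assume $nb\le m$.

Draw independent uniform bits $\eta_i$. Include $b$ copies of $x_i$ if $\eta_i=1$, and $b$ copies of $x_i'$ otherwise. A fixed affine function $Y$ of the output satisfies
$$\mathbb E\Big\|Y-\sum_i\eta_iv_i\Big\|^2\le(m/b)^2\mathcal E_{\mathcal M}.$$

By group privacy, flipping one bit changes the law of $Y$ by at most $1-e^{-2}/2$ in total variation. Each bit therefore has conditional entropy at least some constant $c_*>0$, given $Y$ and the other bits. It follows that $H(\eta\mid Y)\ge c_*n$.

For any $\lambda>0$, Gibbs' inequality gives
$$H(\eta\mid Y)\le\lambda\,\mathbb E\Big\|Y-\sum_i\eta_iv_i\Big\|^2+\mathbb E\log\sum_{\eta'\in\{0,1\}^n}e^{-\lambda\|Y-\sum_i\eta_i'v_i\|^2}.$$
Work in the real Gram–Schmidt basis of the $v_i$. Coordinate $i$ of $\sum_j\eta'_jv_j$ depends only on $\eta_i',\dots,\eta_n'$, and it moves by at least $\sqrt\theta$ when $\eta_i'$ flips. Summing over $\eta_1',\eta_2',\dots$ in turn bounds the inner sum by $(1+e^{-\lambda\theta/4})^n$.

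Choose $\lambda=C/\theta$ so that $e^{-\lambda\theta/4}\le c_*/2$. Then $(m/b)^2\mathcal E_{\mathcal M}\ge cn\theta$. ∎

On the compact domain, let $x,x'$ be independent and uniform. The second-moment operator of $\phi(x)-\phi(x')$ has eigenvalues $2\Lambda(\omega)$. Its expected squared distance from any complex subspace of dimension less than $N$ is thus at least $\tau(N,1)$. Choosing $v_1,\dots,v_N$ greedily gives
$$\mathcal E\ge c\,\psi(N,1)\,\tau(N,1). \tag{6}$$

### B.2 Fingerprinting many clusters at once

**Lemma B.2.** *Let $w\le\Lambda$ be a measure of mass $\theta>0$, and let $\xi:\mathbb R^d\to\mathcal X$ be measurable. With $z$ standard Gaussian, define $\beta_\omega=\mathbb E[z\,\chi_\omega(\xi(z))]\in\mathbb C^d$. Suppose that for some reals $N\ge r\ge C_0$:*

- *(a) $\|\beta_\omega\|\ge1/5$ for $w$-almost every $\omega$;*
- *(b) $\big\|\int\beta_\omega\beta_\omega^*\,dw\big\|_{op}\le\theta/r$;*
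- *(c) some random point $u\in\mathcal X$ satisfies*
$$\int|\mathbb E\chi_\omega(u)|^2dw(\omega)\le\frac\theta N,\qquad\iint|\mathbb E\chi_{\omega-\omega'}(u)|^2dw(\omega)\,dw(\omega')\le\frac{\theta^2}N .$$

*Then $\mathcal E\ge c\,\theta\,\psi(N,r)$.*

*Proof.* If $g(r)>1$, decrease $r$ until $g(r)=1$. The new value is at least $\nu\ge C_0$, the hypotheses persist, and $\psi(N,r)=1$ is unchanged. So assume $g(r)\le1$. Norms of functions below are taken in $L^2(w)$. By Bessel's inequality, $\|\beta_\omega\|\le1$.

*Parameters.* Let $c_1\le1/8$ be a small absolute constant, and take $C_0\ge1/c_1$. Set
$$b=\Big\lceil\frac{\max\{1,c_1\kappa(r)\}}\epsilon\Big\rceil,\qquad s=\Big\lfloor\sqrt{\frac{2c_1r}{\epsilon b}}\Big\rfloor,\qquad n=\min\Big\{\Big\lceil\frac N{100r}\Big\rceil,\Big\lfloor\frac m{sb}\Big\rfloor\Big\}.$$
Since $\epsilon b\le2\max\{1,c_1\kappa(r)\}\le2c_1r$, we have $s\ge1$ and
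$$s^2\epsilon b\le2c_1r,\qquad \tfrac12c_1g(r)\le sb/m\le g(r)\le1. \tag{7}$$
In particular $n\ge1$. The group privacy term satisfies $\delta_b:=be^{\epsilon b}\delta\le e^2b\,m^{-3/2}$.

*The dataset.* For $i\le n$ and $t\le s$, draw independent copies $u_i$ of $u$ and independent standard Gaussian vectors $z_i$ and $\zeta_{it}$. The dataset contains $b$ copies of each point
$$x_{it}=u_i+\xi\big((z_i+\zeta_{it})/\sqrt2\big).$$
Let $F=s^{-1}\sum_{i,t}\phi(x_{it})$. Then $\|F\|\le n\sqrt\theta$. By (c), $\mathbb E\|F\|^2\le n\theta+n(n-1)\theta/N\le2n\theta$.

Rescale the output by $m/(sb)$ and project it onto the ball of radius $n\sqrt\theta$ in $L^2(w)$. The result $Y$ satisfies $\mathbb E\|Y-F\|^2\le(m/sb)^2\mathcal E_{\mathcal M}$. We will show that
$$\mathbb E\|Y-F\|^2\ge n\theta/200^2. \tag{8}$$
By (7), this implies
$$\mathcal E_{\mathcal M}\ge c\,\theta\,n(sb/m)^2\ge c\,\theta\min\{Ng(r)^2/r,\ g(r)\}=c\,\theta\,\psi(N,r).$$
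Suppose, for a contradiction, that (8) fails.

*Near-orthogonality of the clusters.* Define $W_i:\mathbb C^d\to L^2(w)$ by $(W_ia)(\omega)=\chi_\omega(u_i)\,\beta_\omega^\top a$, and let $W=[W_1,\dots,W_n]$. By (a), $n\theta/25\le\|W\|_F^2\le n\theta$. By (b), the diagonal blocks of $W^*W$ have norm at most $\theta/r$. For $i\ne j$, condition (c) gives
$$\mathbb E\|W_i^*W_j\|_F^2=\iint|\mathbb E\chi_{\omega-\omega'}(u)|^2\,|\langle\beta_\omega,\beta_{\omega'}\rangle|^2\,dw\,dw\le\theta^2/N .$$

Let $O$ be the part of $W^*W$ outside the diagonal blocks. By Weyl's inequality, $\lambda_j(W^*W)\le\theta/r+\lambda_j(O)$. Any eigenvalue $\lambda_j(W^*W)>2\theta/r$ is therefore at most $2r\lambda_j(O)^2/\theta$. The expected sum of all such eigenvalues is at most $2n(n-1)\theta r/N\le n\theta/50$.

Let $\Pi$ be the orthogonal projection of $L^2(w)$ that removes the corresponding left singular vectors of $W$. It depends only on the $u_i$, and
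$$\|\Pi W\|_{op}^2\le2\theta/r,\qquad\mathbb E\|\Pi W\|_F^2\ge n\theta/50 .$$

*Accuracy forces correlation.* Write $\mathbf z=(z_1,\dots,z_n)$. By the definition of $\beta_\omega$, we have $\mathbb E[F\mathbf z^\top\mid u_1,\dots,u_n]=W/\sqrt2$. Hence
$$\mathbb E\operatorname{Re}\langle F,\Pi W\mathbf z\rangle=\mathbb E\|\Pi W\|_F^2/\sqrt2\ge n\theta/(50\sqrt2).$$
Also $\mathbb E\|\Pi W\mathbf z\|^2\le n\theta$.

Put $v_i=\operatorname{Re}(W_i^*\Pi Y)\in\mathbb R^d$. Since (8) fails, Cauchy–Schwarz gives the first inequality below, and $\mathbb E\|Y\|^2\le3n\theta$ gives the second:
$$\sum_i\mathbb E\langle v_i,z_i\rangle\ge\frac{n\theta}{200},\qquad\sum_i\mathbb E\|v_i\|^2\le\frac{6n\theta^2}r . \tag{9}$$

The Gaussian vector $z_i-\sum_t\zeta_{it}$ is uncorrelated with every $z_j+\zeta_{jt'}$. It is therefore independent of $v_i$, which gives
$$\mathbb E\langle v_i,z_i\rangle=\sum_t\mathbb E\langle v_i,\zeta_{it}\rangle. \tag{10}$$

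*Privacy limits correlation.* Fix $i,t$ and write $\zeta=\zeta_{it}$. Let $v_i'$ be computed from the dataset in which $\zeta$ is replaced by an independent copy. Then $v_i'$ has the law of $v_i$ and is independent of $\zeta$. The two datasets differ in at most $b$ records. So with $a=\sqrt{2\epsilon b}$ and any $y>0$,
$$\Pr[\langle v_i,\zeta\rangle-a\|v_i\|>y]\le e^{\epsilon b}\Pr[\langle v_i',\zeta\rangle-a\|v_i'\|>y]+\delta_b .$$
A standard normal variable $G$ satisfies $\mathbb E(G-a)_+\le e^{-a^2/2}=e^{-\epsilon b}$. The first term on the right therefore integrates over $y>0$ to at most $\mathbb E\|v_i\|$.

For large $y$ we use a second bound. We have $|\langle v_i,\zeta\rangle|\le n\sqrt\theta\,\|W_i\zeta\|$ and $\mathbb E\|W_i\zeta\|^4\le3\theta^2$. The probability on the left is thus at most $3(n\theta/y)^4$.

Integrate the first bound up to $y=n\theta\delta_b^{-1/4}$, which is infinite if $\delta=0$, and the second bound beyond that point. This gives
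$$\mathbb E\langle v_i,\zeta_{it}\rangle\le3\sqrt{\epsilon b}\;\mathbb E\|v_i\|+2n\theta\,\delta_b^{3/4}.$$

Now sum over $i$ and $t$. Since $nsb\le m$, we have $ns\,\delta_b^{3/4}\le5m^{-1/8}$. By (9), (10) and (7),
$$\frac1{200}\le3\sqrt{\frac{6s^2\epsilon b}r}+10m^{-1/8}\le3\sqrt{12c_1}+10m^{-1/8}.$$
This is false when $c_1$ is small and $m\ge C_0$ is large. Hence (8) holds. ∎

## C Derivation of the minimax lower bound

### C.1 Rescaling the numerical frequencies

In this subsection $M\omega$ means $M\omega_{num}$.

**Lemma C.1.** *Let $\sigma$ be a measure of mass $\mu>0$ on frequencies with $\|\omega_{num}\|\le B$, and let $n,T\ge1$ be integers. At least one of the following holds.*

- *(i) There are a set $F$ with $\sigma(F)\ge\mu/(4T)$ and a map $\xi$ such that $\|\beta_\omega\|\ge1/5$ on $F$ and $\|\int_F\beta_\omega\beta_\omega^*\,d\sigma\|_{op}\le\mu/n$.*
- *(ii) There are a set $E$ with $\sigma(E)>3\mu/4$ and a matrix $M$ such that $\|M\omega\|\le1$ on $E$ and $M$ multiplies every $4n$-dimensional volume by at least $(2^{T/2}/B)^{4n}$.*

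*Proof.* Start with $M_0=I/B$ and with $E_0$ the whole support. We maintain $\|M_t\omega\|\le1$ on $E_t$.

The matrix $\Sigma=\int_{E_t}(M_t\omega)(M_t\omega)^\top d\sigma$ has trace at most $\mu$. Let $\Pi$ project onto the orthogonal complement of its top $n$ eigenvectors, with $\Pi=0$ if the dimension is at most $n$. Then $\|\Pi\Sigma\Pi\|_{op}\le\mu/n$. Put
$$F=\{\omega\in E_t:\|\Pi M_t\omega\|\ge1/4\}.$$

Suppose $\sigma(F)\ge\mu/(4T)$. Let $\xi(z)$ have numerical part $M_t^\top\Pi z_{num}$ and categorical part zero. With $a=\Pi M_t\omega$, we get $\beta_\omega=i\,a\,e^{-\|a\|^2/2}$. On $F$ we have $1/4\le\|a\|\le1$, so $\|\beta_\omega\|\ge1/5$ and $\beta_\omega\beta_\omega^*\preceq aa^\top$. This is case (i).

Otherwise, set $E_{t+1}=E_t\setminus F$ and $M_{t+1}=\big(2\Pi+\frac12(I-\Pi)\big)M_t$. On $E_{t+1}$ we have $\|M_{t+1}\omega\|^2\le\frac14+\frac14\le1$. The update has at most $n$ singular values equal to $1/2$, and the rest equal $2$. It therefore multiplies every $4n$-dimensional volume by at least $2^{2n}$.

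If case (i) does not occur in $T$ steps, then $E_T$ and $M_T$ satisfy (ii). ∎

### C.2 Proof of the lower bound in Theorem 3.1

Let $(N,r)$ attain the maximum in (2), and write $\tau=\tau(N,r)$. Then $\tau\ge\mathcal R\ge1/(2m^2)$.

Let $C_1$ be a large constant. If $r\le C_1\ell^2$, then (6) and (3) give $\mathcal E\ge c\mathcal R/r$, which suffices. Assume from now on that $r>C_1\ell^2$.

*Step 1: capping the atoms.* On $\Omega$, let $\Lambda'(\omega)=\min\{\Lambda(\omega),\tau/N\}$. We claim that $\Lambda'(\Omega\setminus A)\ge\tau$ whenever $\operatorname{rank}A<r$.

Let $S$ be the set of frequencies in $\Omega\setminus A$ with $\Lambda(\omega)\ge\tau/N$. If $|S|\ge N$, these alone have $\Lambda'$-mass at least $\tau$. If $|S|<N$, then $\Lambda'=\Lambda$ on $\Omega\setminus(S\cup A)$, which has mass at least $\tau$ by definition.

*Step 2: removing the low-rank part.* Define $f(j)=\min\{\Lambda'(\Omega\setminus A):\operatorname{rank}A\le j\}$. For $0\le j<r$ it lies in $[\tau,1]$.

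Put $I=\lceil\log_2(2m^2)\rceil+1$ and $\rho=\lfloor(r-1)/I\rfloor\ge cr/\log m$. The function $f$ cannot halve $I$ times in this range. So $f((i+1)\rho)\ge f(i\rho)/2$ for some $0\le i<I$.

Let $\sigma$ be the restriction of $\Lambda'$ to the complement of a set attaining $f(i\rho)$, and let $\mu\ge\tau$ be its mass. Its atoms are at most $\mu/N$. By subadditivity of rank,
$$\sigma(A)\le\mu/2\qquad\text{whenever }\operatorname{rank}A\le\rho. \tag{11}$$

*Step 3: a dichotomy.* Call a categorical attribute $j$ *heavy* if $\sigma(\omega_{cat,j}\ne0)>2p\mu/\rho$. There are at most $\rho/2$ heavy attributes. Let $F_0$ be the set of frequencies whose categorical support contains an attribute that is not heavy.

Apply Lemma C.1 with $n=\lfloor\rho/8\rfloor$ and $T=\lfloor2\log_2B\rfloor+1$. We claim that either case (i) holds or $\sigma(F_0)\ge\mu/4$.

Suppose neither holds, and take $E$ and $M$ from case (ii). Any $4n$ linearly independent integer vectors span a parallelepiped of volume at least 1, because their Gram determinant is a positive integer. Since $2^{T/2}>B$, its image under $M$ has volume greater than 1. If these vectors were numerical parts of frequencies in $E$, Hadamard's inequality would bound that volume by 1.

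So the numerical parts of $E$ span fewer than $4n\le\rho/2$ dimensions. Then $E\setminus F_0$ has rank at most $\rho$ and mass greater than $\mu/2$. This contradicts (11) and proves the claim.

*Step 4: the categorical case.* Suppose $\sigma(F_0)\ge\mu/4$. For each $\omega\in F_0$, fix an attribute $j(\omega)$ in its support that is not heavy.

Independently for each categorical attribute, let $a_j$ be uniform on $\mathbb Z_{q_j}$ with probability $1/(2p)$, and zero otherwise. Call $\omega\in F_0$ *good* if both of the following hold:

- $a_j=0$ for every $j\ne j(\omega)$ in the support of $\omega_{cat}$;
- the number $\vartheta_\omega=\exp(2\pi i\,a_j\omega_{cat,j}/q_j)$, with $j=j(\omega)$, satisfies $|\vartheta_\omega-1|\ge1$.

The first condition has probability at least $1/2$. For uniform $a_j$ we have $\mathbb E|\vartheta_\omega-1|^2=2$ and $|\vartheta_\omega-1|^2\le4$, so the second has probability at least $1/(6p)$. The two conditions are independent. We can therefore fix $a$ so that the set $F$ of good frequencies has $\sigma(F)\ge\mu/(48p)$.

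Let $\xi(z)$ have numerical part zero and categorical entries $a_j\mathbf 1\{z_{cat,j}>0\}$. For $\omega\in F$ we get
$$\beta_\omega=(\vartheta_\omega-1)\,e_{j(\omega)}/\sqrt{2\pi},$$
so $\|\beta_\omega\|\ge1/5$. The matrix $\int_F\beta_\omega\beta_\omega^*\,d\sigma$ is diagonal. Its entries are at most $2p\mu/\rho$, because no $j(\omega)$ is heavy.

*Step 5: conclusion.* In either case, let $w$ be the restriction of $\sigma$ to $F$. Its mass is $\theta\ge c\mu/\ell$, and condition (a) of Lemma B.2 holds.

The operator norm in (b) is at most $4T\theta/n$ in case (i) and $96p^2\theta/\rho$ in the categorical case. Both are at most $C\ell^2\theta/r$.

Take $u$ uniform on $\mathcal X$. The first integral in (c) vanishes. The second equals $\sum_\omega w(\omega)^2\le\theta\mu/N\le C\ell\,\theta^2/N$.

Lemma B.2 therefore applies with $N'=cN/\ell$ and $r'=cr/\ell^2$. Here $N'\ge r'\ge C_0$ when $C_1$ is large. By (3),
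$$\mathcal E\ge c\,\theta\,\psi(N',r')\ge c\,\ell^{-4}\,\tau\,\psi(N,r)=c\,\ell^{-4}\mathcal R .\qquad∎$$

## D Derivation of the risk for unbounded data

**Lower bound.** Points that are far enough apart give vectors $\phi(x_i)-\phi(x_i')$ whose Gram matrix is arbitrarily close to $2I$. Lemma B.1 then gives $\mathcal E\ge c/\nu$. This suffices when $d\le C_1\ell'$.

For larger $d$, apply Lemma C.1 to $\Lambda$ restricted to $\{\|\omega\|\le B\}$, with $n=\lfloor d/4\rfloor$ and $T=\lceil4\log_2B\rceil$.

In case (ii) we have $\|M\|_{op}\ge B$. Some vector $x$ with $\|x\|\ge B$ then satisfies $|\omega^\top x|\le1$ on $E$. Since $\Lambda(E)\ge0.74$, this gives $k(x)\ge0.74\cos1-0.26>0.1$, contrary to the choice of $B$.

So case (i) holds. It gives conditions (a) and (b) of Lemma B.2 with $\theta\ge c/\ell'$ and $r=cd/\ell'\ge C_0$.

Because $k$ vanishes at infinity, $\Lambda$ has no atoms. For $u\sim\mathcal N(0,R^2I)$, both integrals in (c) therefore tend to zero as $R\to\infty$, by dominated convergence. We may thus take $N$ arbitrarily large, and
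$$\mathcal E\ge c\,\theta\min\{1,\sqrt r/\nu\}\ge c\,\ell'^{-3/2}\min\{1,\sqrt d/\nu\}.$$

**Upper bound.** The squared MMD never exceeds 4, so assume $\sqrt d\le\nu$. Partition $\mathbb R^d$ by a uniformly shifted grid of cubes with side $B\sqrt d\,m^2$. Two points within distance $B$ are separated with probability at most $m^{-2}$.

Run the stability-based histogram [23] with budget $(\epsilon/2,\delta/2)$. It adds Laplace noise to the nonzero counts and thresholds them. It lists only occupied cubes. With probability at least $1-m^{-2}$, it lists every cube containing at least $C\ell'/\epsilon$ records.

Let $U$ be the union of the listed cubes, and split $P_X=P_{in}+P_{out}$ according to membership in $U$. Expand $\|\hat P_{out}\|^2$ as a sum of kernel values over pairs of records. On the event above, pairs in the same cube contribute at most $C\ell'/\nu$. The remaining pairs and the failure event contribute at most $3m^{-2}$ in expectation. Hence
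$$\mathbb E\|\hat P_{out}\|^2\le C\ell'/\nu .$$

Next draw $D=\lceil\nu\sqrt d\rceil$ frequencies from $\Lambda$ conditioned on $\{\|\omega\|\le B\}$. Release $y=\Phi(P_{in})+\mathbf n$ by the Gaussian mechanism with the remaining budget. Given $U$, the sensitivity is at most $2/m$, so $\mathbb E\|\mathbf n\|^2\le CD\ell'/\nu^2$.

Let $Q$ be a sub-probability measure on $U$ that minimizes $\|\Phi(Q)-y\|^2$ to within $m^{-2}$. Then $\|\Phi(Q)-\Phi(P_{in})\|^2\le4\|\mathbf n\|^2+2m^{-2}$.

The set $U$ consists of at most $m$ cubes, so it has an $(h,D)$-net for these frequencies with $h\le Cd\ell'$. Lemma A.2 and the bound $\Lambda(\|\omega\|>B)\le m^{-2}$ give
$$\mathbb E\|\hat Q-\hat P_{in}\|^2\le C\big(D\ell'/\nu^2+d\ell'^4/D+m^{-2}\big)\le C\ell'^4\sqrt d/\nu .$$

Finally, spread the missing mass of $Q$ evenly over $m$ fixed points at mutual distance at least $B$. The embedding of this added measure has squared norm at most $2/m$. The triangle inequality completes the proof of Theorem 4.1. ∎

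## E Derivations for the examples

### E.1 Proof of Proposition 6.1

Constants here depend on $\alpha$ and $\gamma$. The cutoff $B$ can be taken polynomial in $m$, and $\tau(N,r)=0$ for $r>d$.

For an upper bound on $\tau(N,r)$, remove the first $r-1$ axes. On each axis $j\ge r$, also remove the frequencies with $|l|\le y_j:=c(N/r)(r/j)^{\alpha/\gamma}$. Since $\alpha>\gamma$, there are fewer than $N$ of these when $c$ is small. The remaining mass is at most
$$C\sum_{j\ge r}j^{-\alpha}y_j^{1-\gamma}\le C\,r^{1-\alpha}(N/r)^{1-\gamma}.$$

For a lower bound, let $r\le d/2$. A set of rank less than $r$ misses at least $r$ of the first $2r$ axes. At least half of those axes contain at most $2N/r$ elements of $S$. Hence $\tau(N,r)\ge c\,r^{1-\alpha}(N/r)^{1-\gamma}-m^{-2}$. For $r=1$, the first axis alone gives the same bound.

For fixed $r$, the product $\psi(N,r)N^{1-\gamma}$ is largest at $N=\max\{r,\nu\sqrt{r/\kappa(r)}\}$, up to rounding. So, up to constants,
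$$\mathcal R\asymp\max_{1\le r\le d}\ r^{1-\alpha}\min\{1,g(r)\}^\gamma .$$
We have $g(r)\approx\sqrt r/\nu$ for $\delta=m^{-2}$, and $g(r)=r/\nu$ for $\delta=0$. Substituting these and applying Theorem 3.1 gives both rates. ∎

### E.2 Proof of Proposition 6.2

For the upper bound, choose $B$ polynomial in $md$ so that $\Lambda(\|\omega\|>B)\le1/(Dm^2)$. With probability at least $1-m^{-2}$, all sampled frequencies have norm at most $B$. Conditioned on this event, Lemma A.2 applies to the unit ball with $h\le Cd\log(md)$. The minimizer $Q$ satisfies $\|\Phi(Q)-\Phi(P_X)\|\le2\|\mathbf n\|$. Its risk is therefore at most $C\log^4(md)\,(D/\nu^2+d/D)$.

For the lower bound, let $d'=\lfloor d/2\rfloor$. Embed $\mathbb T^{d'}$ in the ball by $x\mapsto(\cos x_j,\sin x_j)_j/\sqrt{d'}$. The kernel restricts to
$$\exp\Big(\frac1{d'}\sum_j\big(\cos(x_j-y_j)-1\big)\Big).$$
Projecting an estimated embedding onto the closed span of the features of this torus cannot increase its error. So Theorem 3.1 applies, after removing the zero frequency and rescaling by a constant.

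The spectral measure is the law of a sum of a $\mathrm{Poisson}(1)$ number of independent steps, each uniform on $\{\pm e_j\}$. We may take $B=C_K\log m$.

Consider the sums of exactly $K+2$ steps along distinct axes. They have total mass at least $c_K$, spread evenly over at least $c_Kd^{K+2}$ frequencies. Removing $md\le d^{K+1}$ frequencies removes at most a third of them when $d$ is large.

Now let $V$ be a subspace of dimension less than $r=\lfloor d'/4\rfloor$, and let $v$ be the sum of the first $K+1$ steps. If $v\pm e_j\in V$, then $e_j\in V+\mathbb Rv$, which holds for at most $r$ values of $j$. So $V$ also contains at most a third of these frequencies when $d$ is large.

Hence $\tau(md,r)\ge c_K/3$, and $\mathcal R\ge c_K'\min\{1,\sqrt d/\nu\}$. ∎

### E.3 Proof of Proposition 6.3

Here $\tau(N,1)\le C/N$ and $\tau(N,r)=0$ for $r\ge2$. So $\mathcal R\asymp\nu^{-2}$, and Theorem 3.1 with $B=Cm^2$ gives the first claim.

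For the second, divide the circle into $n=\lceil\nu^{2/3}\rceil$ equal arcs with centres $t_i$. Let $b=\lfloor m/(2n)\rfloor$, and let $a>0$ be a small constant. A bit $\eta_i$ decides whether arc $i$ holds $2b$ records at $t_i$, or $b$ records at each of $t_i\pm a/n$. The remaining records are fixed.

Flipping $\eta_i$ changes $P_X$ by a signed measure $\Delta_i$. Its primitive $F_i$ has mean zero, is supported in arc $i$, and satisfies $\int F_i^2=(b/m)^2\cdot2a/n$. By Parseval's identity,
$$\langle\hat\Delta_i,\hat\Delta_j\rangle_{L^2(\Lambda)}=\frac6\pi\int F_iF_j.$$
The vectors $\hat\Delta_i$ are therefore orthogonal, with $\|\hat\Delta_i\|^2\asymp a/n^3$.

Consider the joint law of the frequencies and the release. Flipping one bit changes it by a Kullback–Leibler divergence of at most
$$\tfrac12\nu^2\,\mathbb E\|\Phi(\Delta_i)\|^2=\tfrac12\nu^2\|\hat\Delta_i\|^2\le Ca,$$
whatever the value of $D$. For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$. Assouad's lemma then gives worst-case risk at least $c\sum_i\|\hat\Delta_i\|^2\ge c/n^2\ge c\,\nu^{-4/3}$. ∎
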